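# Variation comparison for Lévy processes: a Diophantine phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Hu and Sun proved that the Gamma process lies within one standard deviation of its mean with probability greater than $P\{|Z|\le 1\}\approx 0.6827$, where $Z$ is standard normal. They asked which infinitely divisible laws share this property. For a Lévy process, let $\Delta(t)$ be the difference of these two probabilities at time $t$, and let $\psi$ be the real part of the characteristic exponent. Assuming a finite fourth moment, we determine the large-time oscillation of $t\Delta(t)$, up to absolute constants, in terms of the variance and $\rho=\liminf_{\xi\to\infty}\xi\sqrt{\psi(\xi)}$. In particular, $t\Delta(t)$ converges if and only if $\rho=\infty$, and is bounded below if and only if $\rho>0$.

For compound Poisson processes this gives a phase transition. With one jump size, $\Delta(t)$ is never positive for all large $t$. With two, it can be so only for a null set of ratios, and this set has Hausdorff dimension one. With three or more, it is so for almost all jump sizes. We also construct processes with three jump sizes, ranging over a set of positive measure, for which $\Delta(t)>0$ for every $t>0$.

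## 1 Introduction

The rule that about 68% of a distribution lies within one standard deviation of the mean comes from the normal law. For some other laws it is a rigorous lower bound. Let $Z$ be a standard normal random variable with density $\phi$. Sun, Hu and Sun [12, Theorem 1.2] showed that every Gamma random variable $X$ satisfies
$$
P\{|X-E[X]|\le\sqrt{{\rm Var}(X)}\}\ge P\{|Z|\le1\},\tag{1.1}
$$
with strict inequality, and that the constant is approached as the shape parameter tends to infinity. Our starting point is their Question 1.3.

**Question** (Sun, Hu and Sun) Is (1.1) true for all infinitely divisible laws? If not, under which conditions is it true?

The same authors [13] verified (1.1) for the Laplace, Gumbel, log-normal, inverse Gaussian and several other families. It is false in general: Zhang, Hu and Sun [15] showed that the infimum of the left-hand side over Poisson laws is $1.5e^{-1}$.

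The shape parameter of a Gamma law is the time parameter of the Gamma process. We therefore ask to which Lévy processes the theorem of [12] extends. Let $L=\{L_t\}$ be a real Lévy process with Gaussian variance $s^2$, Lévy measure $\nu$ and $\sigma^2:={\rm Var}(L_1)\in(0,\infty)$. Define
$$
\Delta(t):=P\{|L_t-E[L_t]|\le\sigma\sqrt t\}-P\{|Z|\le1\},\qquad t>0.
$$
We say that $L$ has property **(P)** if $\Delta(t)>0$ for all sufficiently large $t$. We say that it has property **(N)** if $\Delta(t)<0$ for arbitrarily large $t$.

Let $Y$ be distributed according to the normalized Kolmogorov measure of $L$. That is, $P\{Y=0\}=s^2/\sigma^2$ and $P\{Y\in dx\}=x^2\nu(dx)/\sigma^2$ for $x\ne0$. Define
$$
V:={\rm Var}(Y),\qquad \psi(\xi):=\frac{s^2\xi^2}{2}+\int(1-\cos\xi x)\,\nu(dx),\qquad \rho:=\liminf_{\xi\to\infty}\xi\sqrt{\psi(\xi)}.
$$
We put $V=\infty$ if $E[Y^2]=\infty$, which is the case exactly when $E[L_1^4]=\infty$. We have $V=0$ only if $L$ is, up to scale and drift, a Brownian motion or a Poisson process.

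The first part of the paper shows that the sign of $\Delta$ is governed by a competition between $V$ and $\rho$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.1** *Let $L$ be a Lévy process with $0<\sigma^2<\infty$.*

*(i) Suppose that $V<\infty$, and put $c_L:=\phi(1)V/(6\sigma^2)$. Then*
$$
\frac1{10\,\sigma\rho}\le c_L-\liminf_{t\to\infty}t\Delta(t)\le\frac7{\sigma\rho},\qquad
\frac1{10\,\sigma\rho}\le \limsup_{t\to\infty}t\Delta(t)-c_L\le\frac7{\sigma\rho}.\tag{1.2}
$$

*(ii) Suppose that $V=\infty$ and $\rho>0$. Then $t\Delta(t)\to\infty$.*

Thus, when $V<\infty$, the function $t\Delta(t)$ converges if and only if $\rho=\infty$, and it is bounded below if and only if $\rho>0$. Since $\phi(1)/6=0.04032\ldots$, for $0<V<\infty$ we get
$$
V\rho/\sigma\ge175\ \Rightarrow\ {\rm(P)},\qquad\qquad V\rho/\sigma\le2.4\ \Rightarrow\ {\rm(N)}.\tag{1.3}
$$

If some $L_t$ has a nonzero absolutely continuous component, then $\rho=\infty$ by the Riemann–Lebesgue lemma. So every such process with finite variance has (P), except Brownian motion with drift. Continuity of the laws is not enough. If $\nu$ has unit masses at the points $x_k=2^{-3^k}$, $k\ge1$, then $L_t$ has no atoms. However, $\xi\sqrt{\psi(\xi)}\le4\pi^2x_k$ at $\xi=2\pi/x_k$, so (N) holds.

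The second part of the paper concerns the processes
$$
L_t=N_1(t)+\theta_2N_2(t)+\cdots+\theta_dN_d(t).\tag{1.4}
$$
Here the $N_j$ are independent Poisson processes with rates $\lambda_j>0$, and the jump sizes $\theta_1=1,\theta_2,\dots,\theta_d$ are distinct and nonzero. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. A number $\theta$ is *badly approximable* if $\liminf_{k\to\infty}k\|k\theta\|>0$.

**Theorem 1.2** *Let $L$ be given by (1.4).*

*(i) If $d=1$, then (N) holds.*

*(ii) If $d=2$, then (N) holds whenever $\theta_2$ is not badly approximable, and also whenever $1/3\le\theta_2\le3$. The set of $\theta_2$ for which (P) holds with suitable rates has Lebesgue measure zero and Hausdorff dimension one. It contains $120+\frac{1+\sqrt5}2$.*

*(iii) If $d\ge3$ and the rates are fixed, then (P) holds for almost all $(\theta_2,\dots,\theta_d)\in\mathbb R^{d-1}$. It holds whenever the jump sizes are algebraic and three of them are linearly independent over $\mathbb Q$. The set on which (N) holds is residual and has Hausdorff dimension $d/2$.*

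For example, whatever the rates, $N_1+\sqrt2N_2$ violates (1.1) at arbitrarily large times, while $N_1+\sqrt2N_2+\sqrt3N_3$ satisfies it at all large times. With three jump sizes, we can even obtain the full conclusion of [12, Theorem 1.2].

**Theorem 1.3** *There is a constant $M_0>1$ with the following property. Suppose that $\theta_2\ge M_0$, $\theta_3\ge M_0\theta_2$ and*
$$
\max\{\|k\theta_2\|,\|k\theta_3\|\}\ge\frac1{4k}\qquad\text{for all integers }k\ge1.\tag{1.5}
$$
*Let $L$ be given by (1.4) with $d=3$ and $(\lambda_1,\lambda_2\theta_2^2,\lambda_3\theta_3^2)=(\frac5{16},\frac{39}{80},\frac15)$. Then*
$$
\Delta(t)>0\ \text{ for every }t>0,\qquad\text{and}\qquad\inf_{t>0}\Delta(t)=0.
$$

Condition (1.5) removes from each unit square a set of measure at most $\sum_k(2k)^{-2}<1/2$. The admissible pairs therefore have positive measure. Yet each of them is a limit of rational pairs, for which (N) holds.

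The closest earlier work concerns Edgeworth expansions for sums of i.i.d. variables. Under Cramér's condition and a fourth moment, the limit $c_L$ can be read off from the classical expansion (see [5]). Breuillard [3] and Angst and Poly [1] replaced Cramér's condition by polynomial lower bounds on $1-|f|$, where $f$ is the characteristic function. Bobkov [2] related such bounds to the uniform error of the expansion in both directions, with logarithmic losses. Dolgopyat and Fernando [4] showed that a typical law with $d+1$ atoms admits an expansion of order $d-1$ but not of order $d$. The positive assertions of Theorem 1.2(iii) are continuous-time counterparts of these results.

Theorem 1.1 goes further in two ways. First, it has no logarithmic loss. This is essential for two jump sizes, where the error can have the same order as the main term. Second, its lower bound holds for every process with a fourth moment, at one prescribed interval and with a prescribed sign. A lower bound on the uniform error does not give this.

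The constants in (1.3) are not optimized, and $M_0$ is not made explicit. Our results also leave the following open.

**Question 1.4** Can a process with two jump sizes satisfy $\Delta(t)>0$ for every $t>0$? Which processes with $V=\infty$ and $\rho=0$ have (P)?

## 2 The low-frequency part of the function $\Delta$

Replacing $L_t$ by $(L_t-E[L_t])/\sigma$ leaves $\Delta$ unchanged and replaces $(V,\rho)$ by $(V/\sigma^2,\sigma\rho)$. In Sections 2 and 3 we therefore assume $E[L_1]=0$ and $\sigma=1$. Then $E[e^{i\xi L_t}]=e^{-t\Psi(\xi)}$, where
$$
\Psi(\xi)=E\left[\frac{1+i\xi Y-e^{i\xi Y}}{Y^2}\right],\qquad {\rm Re}\,\Psi=\psi .
$$
Quotients are defined by continuity at $Y=0$. The function $\psi$ is even and continuously differentiable. By the identity $1-\cos x=2\sin^2(x/2)$ and Minkowski's inequality,
$$
\sqrt{\psi(\xi\pm\xi')}\le\sqrt{\psi(\xi)}+\sqrt{\psi(\xi')}.\tag{2.1}
$$
Since $\psi(\xi)/\xi^2\to1/2$ as $\xi\to0$, we can fix $\delta>0$ such that
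$$
\psi(\xi)\ge\tfrac25\xi^2,\qquad|\xi|\le\delta.\tag{2.2}
$$
Define
$$
\Delta_0(t):=\frac1\pi\int_{-\delta}^{\delta}\frac{\sin(\xi\sqrt t)}{\xi}e^{-t\Psi(\xi)}d\xi-P\{|Z|\le1\},\qquad R(t):=\Delta(t)-\Delta_0(t).
$$

**Proposition 2.1** *As $t\to\infty$, we have $t\Delta_0(t)\to\phi(1)V/6\in[0,\infty]$.*

We isolate a leading term that requires no higher moments, in the spirit of Hall [6]. Set
$$
\chi(z):=\frac12+\frac{e^{iz}-1-iz}{z^2}=\int_0^1(1-r)(1-e^{irz})\,dr .
$$
Then $0\le{\rm Re}\,\chi\le\frac12$ and $|{\rm Im}\,\chi|\le\frac12$. Moreover,
$$
|\chi(z)|^2\le\min\{z^2/36,\ 1/2\},\qquad \chi(z)=-iz/6+O(z^2).\tag{2.3}
$$
Put $W:=Y/\sqrt t$ and $g(u):=u^2E[\chi(uW)]$. Then $t\Psi(u/\sqrt t)=u^2/2-g(u)$. By (2.2), we have $0\le{\rm Re}\,g(u)\le u^2/10$ for $|u|\le\delta\sqrt t$.

Define
$$
G(y):=P\{|Z+y|\le1\}=\frac1\pi\int_{\mathbb R}\frac{\sin u}{u}e^{-u^2/2+iuy}du .
$$
We have $G'(y)=-2\phi(1)e^{-y^2/2}\sinh y$, $G''(0)=-2\phi(1)$ and $G^{(6)}(0)=-12\phi(1)$. Hence
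$$
D(y):=\frac1\pi\int_{\mathbb R}\frac{\sin u}{u}e^{-u^2/2}u^2\chi(uy)\,du=\phi(1)+\frac{G(y)-G(0)}{y^2}=\phi(1)\int_0^1[1-\kappa(ry^2)]\,dr,
$$
where $\kappa(v):=e^{-v/2}\sinh(\sqrt v)/\sqrt v$.

Note that $e^{-v/2}\le\kappa(v)\le e^{-v/3}$ and $\kappa(v)=1-v/3+O(v^2)$. It follows that $0\le D(y)\le\phi(1)y^2/4$, and that $D(y)\sim\phi(1)y^2/6$ as $y\to0$. The function $v\mapsto\phi(1)\int_0^1(1-e^{-rv/3})dr$ is increasing and concave, vanishes at $0$, and equals $0.10106\ldots$ at $v=3.6$. Therefore
$$
D(y)\ge0.101\min\{1,\ y^2/3.6\}.\tag{2.4}
$$

Substituting $u=\xi\sqrt t$ and writing $e^g=1+g+(e^g-1-g)$, we get
$$
\Delta_0(t)=E[D(W)]+Q+O(e^{-\delta^2t/4}),\qquad Q:=\frac1\pi\int_{|u|\le\delta\sqrt t}\frac{\sin u}ue^{-u^2/2}(e^g-1-g)\,du.\tag{2.5}
$$
The implied constant is absolute, because $|g(u)|\le u^2$. On the range of integration we have $|e^g-1-g|\le\frac12|g|^2e^{u^2/10}$. Hence
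$$
|Q|\le\frac1\pi\int_0^\infty u^3\big(E|\chi(uW)|\big)^2e^{-2u^2/5}du.\tag{2.6}
$$

### 2.1 Case $V<\infty$

By dominated convergence, $tE[D(W)]\to\phi(1)E[Y^2]/6$ and $\sqrt t\,g(u)\to-iu^3E[Y]/6$. Since $\sqrt t\,|g(u)|\le|u|^3E|Y|/6$, dominated convergence also gives
$$
tQ\to\frac{(E[Y])^2}{72}\,G^{(6)}(0)=-\frac{\phi(1)}6(E[Y])^2 .
$$
By (2.5), $t\Delta_0(t)\to\phi(1)V/6$.

### 2.2 Case $V=\infty$

Set $\varepsilon_t:=E[\min\{1,W^2\}]$. Then $t\varepsilon_t\to\infty$, and $E[D(W)]\ge\varepsilon_t/36$ by (2.4). By (2.3) and (2.6), $|Q|\le C(E[\min\{1,|W|\}])^2$ with $C$ absolute. For each $M>0$, the Cauchy–Schwarz inequality gives
$$
E[\min\{1,|W|\}]\le M/\sqrt t+\sqrt{\varepsilon_tP\{|Y|>M\}} .
$$
Letting $t\to\infty$ and then $M\to\infty$, we find that $Q=o(\varepsilon_t)$. By (2.5), $t\Delta_0(t)\to\infty$. This proves Proposition 2.1.

## 3 The high-frequency part of the function $\Delta$

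In view of Proposition 2.1, Theorem 1.1 is a statement about $R(t)$.

### 3.1 Proof of the upper bounds in (1.2) and of Theorem 1.1(ii)

The frequencies at which $\psi$ is small form short, widely separated clusters. Estimates of this kind go back to Esseen [5]. Counting the clusters at each level avoids a logarithmic loss.

**Lemma 3.1** *Let $b,\eta>0$. Suppose that (2.2) holds and that*
$$
\psi(\xi)\ge\min\{\eta,\ b^2/\xi^2\},\qquad|\xi|\ge\delta.\tag{3.1}
$$
*Then, whenever $b\sqrt t\ge2\delta$,*
$$
|R(t)|\le\frac7{bt}+e^{-\eta t/4}\left(2+\log\frac{b\sqrt t}{2\delta}\right).
$$

**Proof.** Put $\Xi:=b\sqrt t/2$. We use Selberg's functions (see [14]). These are continuous integrable functions $S^-\le1_{[-\sqrt t,\sqrt t]}\le S^+$, each at $L^1$-distance $2\pi/\Xi$ from the indicator, whose Fourier transforms $\int e^{-i\xi x}S^\pm(x)dx$ vanish for $|\xi|>\Xi$. Each transform differs from $2\sin(\xi\sqrt t)/\xi$ by at most $2\pi/\Xi$. Computing $E[S^\pm(L_t)]$ by Fourier inversion, we get
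$$
|R(t)|\le\frac1\Xi\int_{-\delta}^\delta e^{-t\psi}d\xi+\int_\delta^\Xi e^{-t\psi}d\mu,\qquad \mu(d\xi):=2\left(\frac1{\pi\xi}+\frac1\Xi\right)d\xi .
$$

By (2.2), the first term is at most $\sqrt{10\pi}/(bt)$. The second term equals
$$
\int_0^\infty2ve^{-v^2}\mu(B_v)\,dv,\qquad B_v:=\{\xi\in[\delta,\Xi]:t\psi(\xi)\le v^2\}.
$$
The range $4v^2\ge\eta t$ contributes at most $e^{-\eta t/4}(2+\log(\Xi/\delta))$.

Suppose that $4v^2<\eta t$. By (3.1), every $\xi\in B_v$ satisfies $\xi\ge2\Xi/v$. In particular, $B_v$ is empty for $v<2$. By (2.1), the difference $h$ of two points of $B_v$ satisfies $\psi(h)\le4v^2/t<\eta$. Hence (2.2) and (3.1) give
$$
|h|\le v\sqrt{10/t}\qquad\text{or}\qquad|h|\ge\Xi/v .
$$

For $v\ge2$, cover $[2\Xi/v,\Xi]$ by at most $v-1$ half-open intervals of length $\Xi/v$. Each of them meets $B_v$ in a set of diameter at most $v\sqrt{10/t}$. Thus
$$
\mu(B_v)\le\frac{2\sqrt{10}}{bt}\,v(v-1)\left(2+\frac v\pi\right)\le\frac{2\sqrt{10}}{3bt}\,v^4,
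$$
where we used $v-1\le v^2/4$ and $2+v/\pi\le4v/3$. Finally, $\int_2^\infty2v^5e^{-v^2}dv=26e^{-4}$ and $\sqrt{10\pi}+\frac{52}3\sqrt{10}\,e^{-4}<7$. ∎

Suppose that $\rho>0$. Then $\psi$ has no positive zero, since by (2.1) all multiples of a zero are zeros. So for each $b\in(0,\rho)$, condition (3.1) holds with some $\eta>0$. Lemma 3.1 gives $\limsup_{t\to\infty}t|R(t)|\le7/\rho$. Together with Proposition 2.1, this proves Theorem 1.1(ii) and the upper bounds in (1.2). When $\rho=\infty$, it proves all of (1.2).

### 3.2 Proof of the lower bounds in (1.2)

Assume that $V<\infty$ and $\rho<\infty$. We average $t\Delta(t)$ against a nonnegative weight tuned to one frequency $\xi_n$ at which $\psi$ is small. The length of the interval in (1.1) grows like $\sqrt t$, and the curvature of this function suppresses all other frequencies.

**Step 1: choice of frequencies and times.** We construct $\xi_n\ge2\delta$ and $T_n\to\infty$ such that, with $\beta_n:=\sqrt{T_n}/\xi_n$,
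$$
T_n\psi(\xi_n)\le\frac12,\qquad\sqrt{T_n}\,\psi'(\xi_n)\to0,\qquad\liminf_{n\to\infty}\beta_n\ge\frac1{\sqrt2\rho},\tag{3.2}
$$
and, with $C$ independent of $n$,
$$
\frac{e^{-T_n\psi(\xi)/8}}{|\xi|}\le\frac C{|\xi|+\xi_n},\qquad|\xi|\ge\delta.\tag{3.3}
$$

*Case A: $\psi$ has a positive zero.* Let $\xi_n$ be a fixed zero not less than $2\delta$, and let $T_n=n$. Then (3.2) and (3.3) are clear, and $\beta_n\to\infty$.

*Case B: $\psi>0$ on $(0,\infty)$.* Choose $r_n\to\infty$ with $r_n^2\psi(r_n)\to\rho^2$. Let $\xi_n$ minimize $\xi\psi(\xi)$ on $[\delta,r_n+\delta]$, and put $T_n:=1/(2\psi(\xi_n))$. Since $\xi_n\psi(\xi_n)\le r_n\psi(r_n)\to0$, we have $\xi_n\to\infty$ and $T_n\to\infty$.

By (2.1), $\psi(r_n+\delta)\to\psi(\delta)>0$. So $\xi_n$ is an interior point for large $n$, and $\psi'(\xi_n)=-\psi(\xi_n)/\xi_n$. Also, $\xi_n^2\psi(\xi_n)\le(r_n+\delta)r_n\psi(r_n)\to\rho^2$. This proves (3.2). For $\delta\le|\xi|\le\xi_n$, minimality gives $T_n\psi(\xi)\ge\xi_n/(2|\xi|)$, and so $e^{-T_n\psi(\xi)/8}\le16|\xi|/\xi_n$. This proves (3.3), which is trivial for $|\xi|>\xi_n$.

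**Step 2: choice of the weight.** From now on, $t=T_n\tau$ with $\tau\in[1/4,4]$. Put $\omega_n:={\rm Im}\,\Psi(\xi_n)$. Passing to a subsequence, we may assume that $T_n|\omega_n|\to v\in[0,\infty]$. We claim that there is a smooth probability density $w$, supported in $[1/4,4]$, such that
$$
\liminf_{n\to\infty}\int w(\tau)\sqrt\tau\,e^{-\tau/2}\cos^2(\omega_nt)\,d\tau>0.3.\tag{3.4}
$$

If $v=\infty$, concentrate $w$ near $1$, and use the Riemann–Lebesgue lemma and $e^{-1/2}/2>0.3$. If $v\le\pi/3$, concentrate $w$ near $1/2$, where $\sqrt\tau e^{-\tau/2}\cos^2(v\tau)>0.4$. If $\pi/3<v<\infty$, concentrate $w$ near a point $\tau\in[1,3]$ with $v\tau\in\pi\mathbb Z$, and use $\sqrt3e^{-3/2}>0.3$. This proves the claim.

**Step 3: a Fourier formula for the averages.** For $(\zeta,\omega)=(0,0)$ or $(\xi_n,\omega_n)$, define
$$
I_n(\zeta,\omega):=\int w(\tau)\,tR(t)\,e^{-i\zeta\sqrt t}\cos(\omega t)\,d\tau .
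$$
Put $f_t(\xi):={\rm Re}\,e^{-t\Psi(\xi)}$, which is even in $\xi$, and
$$
K_n(\xi):=\int w(\tau)\,t\,e^{i(\xi-\zeta)\sqrt t}f_t(\xi)\cos(\omega t)\,d\tau .
$$

Van der Corput's lemma [11, Chapter VIII, §1.2] states that
$$
\Big|\int ae^{i\Phi}\Big|\le C\lambda^{-1/2}\Big(\sup|a|+\int|a'|\Big)
$$
on any interval where the real phase $\Phi$ satisfies $|\Phi''|\ge\lambda$. Expanding the two cosines writes $K_n(\xi)$ as the mean of four such integrals. Their amplitude is $T_n\tau w(\tau)e^{-\tau T_n\psi(\xi)}$. Each phase is $(\xi-\zeta)\sqrt{T_n\tau}$ plus a linear function of $\tau$, so $|\Phi''|\ge|\xi-\zeta|\sqrt{T_n}/32$. Since the exponential in the amplitude is monotone in $\tau$, we get
$$
|K_n(\xi)|\le C\,T_n^{3/4}e^{-T_n\psi(\xi)/4}|\xi-\zeta|^{-1/2}.\tag{3.5}
$$

Take $Z$ independent of $L$. For $\varepsilon>0$,
$$
P\{|L_t+\varepsilon Z|\le\sqrt t\}=\frac1\pi\int_{\mathbb R}\frac{\sin(\xi\sqrt t)}{\xi}f_t(\xi)e^{-\varepsilon^2\xi^2/2}d\xi .
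$$
We have $P\{|L_t|=\sqrt t\}=0$ for all but countably many $t$. Indeed, $L_t$ has atoms only if $L$ is a compound Poisson process with drift [9, Theorem 27.4]. In that case, for some $m$, the atoms of $L_t+mt$ lie in a countable set independent of $t$.

Now subtract the integral over $|\xi|\le\delta$, integrate in $\tau$, and let $\varepsilon\to0$. By Fubini's theorem, (3.5) and dominated convergence,
$$
I_n(\zeta,\omega)=\frac1{\pi i}\int_{|\xi|>\delta}\frac{K_n(\xi)}{\xi}\,d\xi.\tag{3.6}
$$

**Step 4: frequencies away from $\zeta$.** Let $J$ be a closed interval of length $M$, and let $\xi^*$ minimize $\psi$ on $J$. By (2.1), $\psi(\xi-\xi^*)\le4\psi(\xi)$ for $\xi\in J$. Hence
$$
\sqrt{T_n}\int_Je^{-T_n\psi/8}d\xi\le\sqrt{T_n}\int_{-M}^Me^{-T_n\psi/32}d\xi\le\sqrt{80\pi}+1.\tag{3.7}
$$
By (2.2), the last inequality holds for $M=\delta$. In Case B, it holds for every fixed $M$ once $n$ is large, because $\psi$ has a positive minimum on $[\delta,M]$.

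Let $q_n(h):=h^{-1/2}(h+\xi_n)^{-1}$. This function is decreasing, and $\int_0^\infty q_n=\pi/\sqrt{\xi_n}$. Note also that $|\xi-\zeta|+\xi_n\le2(|\xi|+\xi_n)$. Cut $\{|\xi-\zeta|>\delta\}$ into intervals of length $M$. By (3.3), (3.5) and (3.7), the contribution of this set to (3.6) is bounded in modulus by
$$
CT_n^{1/4}\sum_{j\ge0}q_n(\delta+jM)\le CT_n^{1/4}\left(\frac1{\sqrt\delta\,\xi_n}+\frac\pi{M\sqrt{\xi_n}}\right)=C\sqrt{\beta_n}\left(\frac1{\sqrt{\delta\xi_n}}+\frac\pi M\right),
$$
where $C$ depends on neither $n$ nor $M$.

In Case A this is $o(\beta_n)$, since $\beta_n\to\infty$. In Case B the contribution is also $o(\beta_n)$, since $\xi_n\to\infty$, $M$ is arbitrary and $\liminf\beta_n>0$. In particular,
$$
I_n(0,0)=o(\beta_n).\tag{3.8}
$$

**Step 5: frequencies near $\xi_n$.** Fix $u\in\mathbb R$ and $\tau$, and put $h=u/\sqrt t$. The formula for $\Psi$ gives
$$
t[\Psi(\xi_n+h)-\Psi(\xi_n)-\Psi(h)]=-\sqrt\tau\,E[A_nB_n],
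$$
where
$$
A_n:=\sqrt{T_n}\,\frac{e^{i\xi_nY}-1}Y,\qquad B_n:=\sqrt t\,\frac{e^{ihY}-1}Y .
$$
We have $E|A_n|^2=2T_n\psi(\xi_n)\le1$, and $B_n\to iu$ in $L^2$ by bounded convergence.

Next we show that $E[A_n]\to0$. By (3.2), ${\rm Im}\,E[A_n]=\sqrt{T_n}\psi'(\xi_n)\to0$. For the real part, note that $|{\rm Re}\,A_n|=\frac12|A_n||e^{i\xi_nY}-1|$. The bounded variable $|e^{i\xi_nY}-1|=|A_nY|/\sqrt{T_n}$ tends to $0$ in probability, hence in $L^2$. So ${\rm Re}\,E[A_n]\to0$ by the Cauchy–Schwarz inequality.

It follows that $E[A_nB_n]\to0$. Since $t\Psi(h)\to u^2/2$, we obtain
$$
f_t(\xi_n+u/\sqrt t)-f_t(\xi_n)e^{-u^2/2}\to0 .
$$
For $|h|\le\delta$, (2.1) and (2.2) give $t\psi(\xi_n+h)\ge t\psi(h)/2-t\psi(\xi_n)\ge u^2/5-2$. We may therefore apply dominated convergence in $(u,\tau)$ to the part $|\xi-\xi_n|\le\delta$ of (3.6). Using $\frac1\pi\int e^{iu-u^2/2}du=2\phi(1)$ and Step 4, we get
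$$
I_n(\xi_n,\omega_n)=-i\beta_n(m_n+o(1)),\qquad m_n:=2\phi(1)\int w(\tau)\sqrt\tau\,e^{-t\psi(\xi_n)}\cos^2(\omega_nt)\,d\tau.\tag{3.9}
$$
By (3.2) and (3.4), $\liminf m_n>0.6\,\phi(1)$.

**Step 6: conclusion.** Define
$$
w_n^\pm(\tau):=w(\tau)\big[1\pm\sin(\xi_n\sqrt t)\cos(\omega_nt)\big]\ge0 .
$$
By van der Corput's lemma, $\int w_n^\pm\to1$. By Proposition 2.1, (3.8) and (3.9),
$$
\int w_n^\pm(\tau)\,t\Delta(t)\,d\tau=c_L+o(1)\pm\beta_n(m_n+o(1)).
$$
A weighted mean of $t\Delta(t)$ lies between its infimum and its supremum over $[T_n/4,4T_n]$. Since $0.6\,\phi(1)/\sqrt2>1/10$, the lower bounds in (1.2) follow from (3.2). This completes the proof of Theorem 1.1. ∎

## 4 Variation comparison for finitely many jump sizes

Let $L$ be given by (1.4). Then $V<\infty$, and $V>0$ if $d\ge2$. For $\theta=(\theta_2,\dots,\theta_d)$, define
$$
\gamma(\theta):=\liminf_{k\to\infty}\,k\max_j\|k\theta_j\| .
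$$
The function $\psi(2\pi x)=\sum_j2\lambda_j\sin^2(\pi\theta_jx)$ is comparable to $\max_j\|\theta_jx\|^2$. If $k$ is the integer nearest to $x$, then $\|k\theta_j\|\le\|\theta_jx\|+|\theta_j|\,\|x\|$. Hence
$$
\rho=0\Leftrightarrow\gamma(\theta)=0,\qquad\rho=\infty\Leftrightarrow\gamma(\theta)=\infty.\tag{4.1}
$$
By Theorem 1.1, $\gamma(\theta)=0$ implies (N), and $\gamma(\theta)=\infty$ implies (P).

### 4.1 Case $d\le2$

If $d=1$, then $\rho=0$. This proves Theorem 1.2(i).

Let $d=2$ and $\theta=\theta_2$. By Hurwitz's theorem, $\gamma(\theta)\le1/\sqrt5$, with equality for the golden ratio (see [10]). Along any sequence $x\to\infty$ on which $x^2\psi(2\pi x)$ is bounded, we have
$$
\psi(2\pi x)=(2\pi^2+o(1))\big[\lambda_1(x-k)^2+\lambda_2(\theta x-l)^2\big],
$$
where $k$ and $l$ are the integers nearest to $x$ and $\theta x$. The minimum of the bracket over $x$ is $\lambda_1\lambda_2(k\theta-l)^2/\sigma^2$, and it is attained within $O(|k\theta-l|)$ of $k$. Hence $\rho=2\sqrt2\pi^2\sqrt{\lambda_1\lambda_2}\,\gamma(\theta)/\sigma$. With $p:=\lambda_1/\sigma^2$, we have $V=p(1-p)(\theta-1)^2$, and so
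$$
\frac{V\rho}\sigma=2\sqrt2\,\pi^2\,[p(1-p)]^{3/2}\,\frac{(\theta-1)^2}{|\theta|}\,\gamma(\theta).\tag{4.2}
$$

If $\theta$ is not badly approximable, then $\gamma(\theta)=0$. If $1/3\le\theta\le3$, then (4.2) is at most $\sqrt2\pi^2/(3\sqrt5)<2.1$. In both cases (N) holds by (1.3).

Now take $p=1/2$, and note that $\gamma(\theta+m)=\gamma(\theta)$ for integers $m$. If $\theta$ is badly approximable, then (4.2) at $\theta+m$ exceeds $175$ for all large $m$, so (P) holds there. At $120+\frac{1+\sqrt5}2$, the value of (4.2) exceeds $186$.

Thus the set of ratios admitting (P) consists of badly approximable numbers, and its integer translates cover all of them. The badly approximable numbers have measure zero and Hausdorff dimension one [7]. This proves Theorem 1.2(ii).

### 4.2 Case $d\ge3$

Let $\mathcal W(a)$ be the set of $\theta\in\mathbb R^{d-1}$ such that $\max_j\|k\theta_j\|<k^{-a}$ for infinitely many $k$. Jarník [8] proved that $\mathcal W(a)$ has Hausdorff dimension $d/(1+a)$ for $a>1/(d-1)$. For $a<1<a'$,
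$$
\mathcal W(a')\subset\{\gamma=0\}\subset\{\gamma<\infty\}\subset\mathcal W(a).
$$
Letting $a,a'\to1$, we see that both middle sets have dimension $d/2$. Since $d/2<d-1$, they are null sets.

The set $\{\gamma=0\}$ is invariant under rational translations. Its dimension is therefore unchanged when we restrict to the open set of distinct nonzero jump sizes. It is also a $G_\delta$ set containing $\mathbb Q^{d-1}$, hence residual.

Finally, suppose that the jump sizes are algebraic and that three of them are linearly independent over $\mathbb Q$. Then $1,\theta_i,\theta_j$ are linearly independent for some $i,j$. Schmidt's theorem [10, Chapter VI] gives $\|k\theta_i\|\,\|k\theta_j\|\ge k^{-3/2}$ for all large $k$. Hence $\gamma(\theta)=\infty$. In view of (4.1), the proof of Theorem 1.2 is complete. ∎

### 4.3 Proof of Theorem 1.3

We need two inequalities, which are proved in Section 5. First, for all $y\in\mathbb R$,
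$$
P\{|y+\sqrt{5/16}\,Z|<1\}\ge0.926-0.493\,y^2.\tag{4.3}
$$
Second, let $y>0$, and let $N$ be a Poisson variable with mean $1/(5y^2)$, independent of $Z$. Then
$$
P\{|\sqrt{4/5}\,Z+y(N-E[N])|<1\}>P\{|Z|\le1\}.\tag{4.4}
$$

Put $(p_1,p_2,p_3):=(\frac5{16},\frac{39}{80},\frac15)$, and replace $L_t$ by $L_{\theta_3^2t}/\theta_3$. The new process has $\sigma=1$, jump sizes $a_j=\theta_j/\theta_3\le1$ and rates $p_j/a_j^2$.

Suppose that no constant $M_0$ ensures $\Delta>0$. Then there are processes satisfying (1.5), with $a_2/a_1\to\infty$ and $a_3/a_2\to\infty$, and times $t_n$ with $\Delta(t_n)\le0$. We suppress the dependence of the process on $n$. Passing to a subsequence, we may assume that $a_j/\sqrt{t_n}\to y_j\in[0,\infty]$ for $j=1,2,3$.

The variable $X_n:=(L_{t_n}-E[L_{t_n}])/\sqrt{t_n}$ is a sum of three independent centered components with variances $p_j$. The $j$-th component converges in law to:

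- $\sqrt{p_j}\,Z$, if $y_j=0$;
- $y_j$ times a centered Poisson variable with parameter $p_j/y_j^2$, if $0<y_j<\infty$;
- $0$, if $y_j=\infty$.

Let $X$ be the limit in law of $X_n$. By the portmanteau theorem,
$$
P\{|X|<1\}\le P\{|Z|\le1\}<0.683.\tag{4.5}
$$
We derive a contradiction in each of four cases.

**Case 1:** $y_1>0$. Then $y_2=y_3=\infty$, so $E[X^2]\le5/16$. Chebyshev's inequality gives $P\{|X|<1\}\ge0.6875$, contrary to (4.5).

**Case 2:** $y_1=0$ and $y_3=\infty$. Then $X=\sqrt{5/16}\,Z+U$, where $U$ is independent of $Z$ and $E[U^2]\le39/80$. By (4.3), $P\{|X|<1\}>0.685$, contrary to (4.5).

**Case 3:** $0<y_3<\infty$. Then $y_1=y_2=0$, and (4.4) contradicts (4.5).

**Case 4:** $y_3=0$, that is, $t_n\to\infty$. Since $|Y|\le1$, we have $\psi(\xi)\ge\xi^2/2-\xi^4/24$. So (2.2) holds with $\delta=1$ for every $n$. Moreover, $P\{Y=1\}=1/5$ and $E|Y|\to1/5$. By (2.3), (2.5), (2.6) and the identity $\int_0^\infty u^5e^{-2u^2/5}du=125/8$,
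$$
\liminf_{n\to\infty}t_n\Delta_0(t_n)\ge\frac{\phi(1)}{30}-\frac{125}{8\cdot36\cdot25\,\pi}>0.002.\tag{4.6}
$$

We now check (3.1) uniformly in $n$. Let $\xi=2\pi x\ge1$, and let $d_j$ be the distance from $x$ to $a_j^{-1}\mathbb Z$. Since $|\sin\pi z|\ge2\|z\|$, we have $\psi(\xi)\ge\sum_j8p_jd_j^2\ge\max_jd_j^2$. Let $k/a_1$ be a point of $a_1^{-1}\mathbb Z$ nearest to $x$. If $k=0$, then $\psi(\xi)\ge x^2\ge1/40$. If $k\ge1$, then $\xi\ge\pi k\theta_3$ and
$$
\|k\theta_j\|\le a_j(d_1+d_j)\le2\sqrt{\psi(\xi)},\qquad j=2,3 .
$$
By (1.5), this gives $\xi\sqrt{\psi(\xi)}\ge\pi\theta_3/8$.

Since $\theta_3\to\infty$, condition (3.1) holds for all large $n$ with $\eta=1/40$ and $b=10^4$. Lemma 3.1 gives $\limsup t_n|R(t_n)|\le0.0007$. Together with (4.6), this contradicts $\Delta(t_n)\le0$.

So a suitable $M_0$ exists. Finally, $\Delta(t)\to0$ by the central limit theorem, which gives $\inf_{t>0}\Delta(t)=0$. ∎

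## 5 Proofs of inequalities (4.3) and (4.4)

### 5.1 Proof of (4.3)

Put $a:=\sqrt{5/16}$, and let $H(y)$ be the left-hand side of (4.3). The function $H$ is even, and $H(0)=P\{Z^2<3.2\}>0.926$. For $y>0$ and $x:=y/a^2$,
$$
-\frac{H'(y)}{2y}=\frac{\phi(1/a)}{a^3}\cdot e^{-5x^2/32}\,\frac{\sinh x}x,\qquad\frac{\phi(1/a)}{a^3}<0.4611 .
$$
If $x\le5/2$, the bound $\sinh x\le xe^{x^2/6}$ shows that $e^{-5x^2/32}\sinh(x)/x\le e^{x^2/96}<1.068$. If $x\ge5/2$, the same expression is at most $e^{x-5x^2/32}/(2x)\le e^{8/5}/5<1$. Hence $-H'(y)\le0.493\cdot2y$, and integration gives (4.3). ∎

### 5.2 Proof of (4.4)

The random variable in (4.4) has characteristic function $e^{-u^2/2+g(u)}$, where $g(u)=u^2\chi(uy)/5$. Here $0\le{\rm Re}\,g(u)\le u^2/10$ for all real $u$. So the computation leading to (2.5) and (2.6) applies on the whole line, with no truncation error. The difference between the two sides of (4.4) is therefore at least
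$$
\frac{D(y)}5-\frac1{25\pi}\int_0^\infty u^3|\chi(uy)|^2e^{-2u^2/5}du .
$$
By (2.3), the integral is at most
$$
\min\left\{\frac{125}{288}y^2,\ \frac{25}{16}\right\}=\frac{25}{16}\min\{1,\ y^2/3.6\}.
$$
By (2.4), the difference is at least
$$
\frac15\left(0.101-\frac5{16\pi}\right)\min\{1,\ y^2/3.6\}.
$$
This is positive, because $5/(16\pi)<0.1$. ∎
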